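# A SHORT CONVERGENCE PROOF FOR THE NGTN METHOD, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The NGTN method of Ni combines truncated Newton steps and scaled gradient steps for the Kuhn-Tucker system of a nonlinear program. Suppose that the gradient steps obey Goldstein's rule, and that one accumulation point has nonnegative multipliers and satisfies Ni's regularity assumption. We give a short, self-contained proof that the whole sequence converges to this point and that it is a Kuhn-Tucker point. Ni's global convergence theorem is false as printed, and we show that our corrections exclude no run for which its conclusion is true. A Q-quadratic rate is obtained under further conditions on smoothness, steplengths, the occurrence of Newton steps and their residuals.

*Key words*: Nonlinear programming, Truncated Newton method, Global convergence.

## 1. Introduction

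We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } g_j(x)\ge 0,\quad j\in J=\{1,\dots,m\}, \tag{1.1}$$

in which $f$ and the $g_j$ are $C^2$ functions on $R^n$. The NGTN method [11, 12] writes the Kuhn-Tucker conditions as an equation $q(z)=0$ and reduces a merit function $F$ by two kinds of steps. The main result of [11], Theorem 3.3, asserts that the iterates terminate at or converge to a Kuhn-Tucker point if every accumulation point satisfies a regularity assumption A1, recalled in Section 3.

This statement needs three corrections, each justified by a counterexample in Section 4.

1. An accumulation point must exist.
2. Its multipliers must be nonnegative. A1 omits this condition, although formula (3.3) of [11] uses it.
3. The line search for gradient steps must exclude arbitrarily short steps. Goldstein's rule does so, but the version printed in [11] omits the scaling matrix and does not.

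We prove the corrected theorem, assuming A1 at only one accumulation point. We also determine exactly when the printed conclusion holds under the printed hypotheses.

The argument in [11], the only one for this theorem that we know, separates runs with finitely and infinitely many gradient steps and invokes a steepest descent theorem from [3]. It ends with $F(z_k)\to0$, without deducing that the iterates converge. The usual complete analysis of such hybrid methods, as in [6], shows that accumulation points are stationary, then that a regular one is an isolated solution, and then that it attracts the sequence.

We reverse this order. A single quantity decreases under both kinds of steps near the accumulation point, which gives convergence at once. One passage to the limit in the line search then identifies the point. No stationarity theorem, descent lemma or lemma on isolated accumulation points is needed.

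The ingredients have a history. Bounding a step by the decrease of a residual is due to Eisenstat and Walker [8] for inexact Newton methods, and is central to the Łojasiewicz arguments of [1, 2]. Inequality (3.3) below is of Caristi's type [5]. A quantity like our $V_k$ appears in the proof of [4, Theorem 1], which follows [2]. There it selects a starting index for a summation and Cauchy sequence argument, whereas we use its monotonicity directly. Our contribution is the reduction of the NGTN theorem to this short argument, together with its exact hypotheses. No result from these papers is used in the proofs.

Section 2 describes the method, Section 3 contains the proofs, and Section 4 gives the counterexamples.

## 2. NGTN Algorithm

### 2.1. Notations

Vector norms are Euclidean. Put $L(x,u)=f(x)-u^Tg(x)$, $z=(x,u,t)\in R^{n+2m}$ and

$$q(z)=\begin{pmatrix}\nabla_xL(x,u)\\ t-g(x)\\ (\phi_j)_{j\in J}\end{pmatrix},\qquad \phi_j=\sqrt{u_j^2+t_j^2}-u_j-t_j .$$

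Fischer's function $\phi_j$ [10] vanishes precisely when $u_j,t_j\ge0$ and $u_jt_j=0$. Thus $q(z)=0$ means that $(x,u)$ is a Kuhn-Tucker pair and $t=g(x)$. We then call $z$ a Kuhn-Tucker point.

On the open set where $(u_j,t_j)\ne(0,0)$ for all $j$, the map $q$ is $C^1$ with Jacobian

$$Q(z)=\begin{pmatrix}\nabla^2_{xx}L&-A^T&0\\-A&0&I\\0&\operatorname{diag}(\xi_j)&\operatorname{diag}(\eta_j)\end{pmatrix}.$$

Here $A$ has rows $\nabla g_j(x)^T$, and

$$\xi_j=\frac{u_j}{\sqrt{u_j^2+t_j^2}}-1,\qquad \eta_j=\frac{t_j}{\sqrt{u_j^2+t_j^2}}-1$$

lie in $[-2,0]$. The values assigned to them at $u_j=t_j=0$ play no role below.

For $h\ge1$, let $\rho_h(s)=s^2/2$ if $|s|\le h$, and $\rho_h(s)=h|s|-h^2/2$ otherwise. Given $h_1,\dots,h_{n+2m}\ge1$, define

$$F(z)=\sum_i\rho_{h_i}(q_i(z)),\qquad q_h(z)=\big(\rho_{h_i}'(q_i(z))\big)_i,\qquad\text{so that}\quad\nabla F=Q^Tq_h .$$

Finally, $\Lambda(z)$ is the diagonal matrix with entries $1/\max\{1,\|Q(z)e_i\|^2\}$.

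### 2.2. NGTN Algorithm

**Step 0.** Fix $z_0$, the $h_i$, and $\epsilon_1,\epsilon_2>0$, $\epsilon_3,\epsilon_4\in(0,0.5)$, $\beta\in(0,0.1]$. Set $k=0$.

**Step 1.** Stop if $q(z_k)=0$. Go to Step 2 if $|q_i(z_k)|>h_i$ for some $i$, or if $k\ge1$ and $\alpha_{k-1}\le0.01$. Otherwise go to Step 3.

**Step 2 (gradient step).** Set $d_k=-\Lambda(z_k)\nabla F(z_k)$. Choose $\alpha_k>0$ with

$$-(1-\epsilon_3)\alpha_k\sigma_k\le F(z_k+\alpha_kd_k)-F(z_k)\le-\epsilon_4\alpha_k\sigma_k, \tag{2.1}$$

where $\sigma_k$ is specified below, and go to Step 4.

**Step 3 (Newton step).** With all data evaluated at $z_k$, let $J_k=\{j:|\eta_j|\ge\epsilon_1\text{ or }|\xi_j|\le\epsilon_2\}$. Find $d_k=(\Delta x,\Delta u,\Delta t)$ such that

$$\Delta t=A\Delta x+g-t,\qquad \Delta u_j=-(\phi_j+\eta_j\Delta t_j)/\xi_j\quad(j\notin J_k), \tag{2.2}$$

and such that the residual $r_k=(r',r'')$ given by

$$r'=\nabla^2_{xx}L\,\Delta x-A^T\Delta u+\nabla_xL,\qquad r_j''=-(\xi_j\Delta u_j+\eta_j\Delta t_j+\phi_j)/\eta_j\quad(j\in J_k)$$

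satisfies $\|r_k\|<\frac14\|q(z_k)\|$. Choose $\alpha_k>0$ with

$$F(z_k+\alpha_kd_k)\le(1-\beta\alpha_k)F(z_k). \tag{2.3}$$

**Step 4.** Set $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Substituting (2.2) into $r_k$ gives exactly the residual of the reduced system (2.5) of [11]. Since $q_h=q$ in Step 3, the test on $r_k$ is condition (2.15) of [11].

The full residual $\theta_k=Q(z_k)d_k+q(z_k)$ consists of $r'$, the numbers $-\eta_jr_j''$, and zeros. Hence every Newton step satisfies

$$\|\theta_k\|\le2\|r_k\|\le\tfrac12\|q(z_k)\|. \tag{2.4}$$

We consider two choices of $\sigma_k$:

$$\text{(G)}\quad\sigma_k=-\nabla F(z_k)^Td_k,\qquad\qquad\text{(P)}\quad\sigma_k=\|\nabla F(z_k)\|^2 .$$

Rule (G) is Goldstein's rule, and (P) is the rule printed in [11]. They coincide when $\Lambda=I$. Under either rule, $F(z_k)$ is nonincreasing.

**Remark.** As in [11], the results concern sequences that the algorithm produces. A run that stops in Step 1 has found a Kuhn-Tucker point. From now on $\{z_k\}$ is therefore an infinite run, and $F_k:=F(z_k)>0$ for all $k$.

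## 3. Convergence Analysis

The following assumptions are those of [11]. The second is needed only for the rate.

**Assumption 1 (A1).** At $z^*=(x^*,u^*,t^*)$, with $J^*=\{j:u_j^*\neq0\}$:

(i) for each $j$, exactly one of $u_j^*$ and $t_j^*$ is zero;

(ii) the vectors $\nabla g_j(x^*)$, $j\in J^*$, are linearly independent;

(iii) $p^T\nabla^2_{xx}L(x^*,u^*)p>0$ for every $p\ne0$ orthogonal to these vectors.

**Assumption 2 (A2).** The Hessians of $f$ and of the $g_j$ are Lipschitz continuous near $x^*$.

We begin with the classical Jacobian computation (cf. [9] and [11, Lemma 3.2]), keeping track of signs.

**Lemma 3.1.** *If $z^*$ satisfies A1 and $u^*\ge0$, then $Q(z^*)$ is nonsingular.*

*Proof.* We have $(\xi_j,\eta_j)=(0,-1)$ for $j\in J^*$, while $\xi_j=-1$ and $\eta_j\le0$ for $j\notin J^*$. So a null vector $(p,v,w)$ of $Q(z^*)$ satisfies

$$\nabla^2_{xx}L\,p=A^Tv,\qquad w=Ap,\qquad w_j=0\ \ (j\in J^*),\qquad v_j=\eta_jw_j\ \ (j\notin J^*).$$

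Then $p^T\nabla^2_{xx}L\,p=v^Tw\le0$, and (iii) gives $p=0$. Hence $w=0$, $v_j=0$ for $j\notin J^*$, and $A^Tv=0$. By (ii), $v=0$. ∎

**Theorem 3.2.** *Let $\{z_k\}$ have an accumulation point $z^*$ that satisfies A1 and $u^*\ge0$. Then $z_k\to z^*$ under either rule. Under rule (G), $z^*$ is a Kuhn-Tucker point.*

*Proof.* By monotonicity, $F_k\downarrow F_*:=F(z^*)$. By A1(i) and Lemma 3.1, $Q$ is continuous and invertible on a closed ball $B$ with center $z^*$ and radius $\delta>0$. Write $a\lesssim b$ if $a\le Cb$ with a constant $C$ independent of $k$ and of the point in $B$, and write $a\asymp b$ if also $b\lesssim a$.

For bounded $s$, $\rho_h(s)$ is comparable to $s^2$ and $|\rho_h'(s)|$ to $|s|$. Therefore

$$\sqrt F\asymp\|q\|\asymp\|q_h\|\asymp\|\nabla F\|\quad\text{on }B. \tag{3.1}$$

It follows that, whenever $z_k\in B$,

$$\|d_k\|\lesssim\sqrt{F_k},\qquad \alpha_kF_k\lesssim F_k-F_{k+1}. \tag{3.2}$$

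Indeed, for a Newton step use (2.3) and the bound $\|Q(z_k)d_k\|\le\frac32\|q(z_k)\|$ from (2.4). For a gradient step use (2.1), noting that the diagonal entries of $\Lambda$ are $\asymp1$, so that $\|d_k\|^2\asymp\sigma_k\asymp F_k$.

Since $F_k-F_{k+1}\le2\sqrt{F_k}\,(\sqrt{F_k}-\sqrt{F_{k+1}})$, (3.2) gives a constant $K>0$ such that

$$\|z_{k+1}-z_k\|=\alpha_k\|d_k\|\le K\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big)\quad\text{if }z_k\in B. \tag{3.3}$$

Put

$$V_k=\|z_k-z^*\|+K\big(\sqrt{F_k}-\sqrt{F_*}\big)\ \ge\ \|z_k-z^*\| .$$

If $V_k\le\delta$, then $z_k\in B$, and (3.3) gives $V_{k+1}\le V_k$. A subsequence of $\{V_k\}$ tends to zero. Hence $V_k\to0$, and $z_k\to z^*$.

Summing the second inequality in (3.2) over large $k$ shows that

$$F_*>0\quad\Longrightarrow\quad\sum_k\alpha_k<\infty. \tag{3.4}$$

Now assume (G), and suppose that $F_*>0$. Then $\alpha_k\to0$, so by Step 1 all late steps are gradient steps. Thus $\sigma_k\to\sigma:=(\nabla F^T\Lambda\nabla F)(z^*)$, and $\sigma>0$ by (3.1). Divide the left inequality of (2.1) by $\alpha_k$ and let $k\to\infty$. As $F$ is $C^1$ on $B$, the mean value theorem gives $-(1-\epsilon_3)\sigma\le-\sigma$, which is false. Hence $F_*=0$, that is, $q(z^*)=0$. ∎

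This completes the proof of the corrected global theorem. The next result shows that the corrections lose nothing. It applies, in particular, to the algorithm and hypotheses as printed in [11].

**Theorem 3.3.** *Use either rule, and let every accumulation point of $\{z_k\}$ satisfy A1. Then $\{z_k\}$ converges to a Kuhn-Tucker point if and only if it has an accumulation point with $u^*\ge0$ and $\sum_k\alpha_k=\infty$.*

*Proof.* Sufficiency follows from Theorem 3.2 and (3.4).

Conversely, let $z_k\to z^*$ with $q(z^*)=0$. Then $u^*\ge0$, so (3.1) and (3.2) apply. Since $q$ is Lipschitz on $B$, there is a constant $C$ with

$$\|q(z_{k+1})\|\ge(1-C\alpha_k)\|q(z_k)\|\quad\text{for large }k.$$

If $\sum\alpha_k$ were finite, the product of the factors $1-C\alpha_k$ over large $k$ would be positive. Since $q(z_k)\ne0$, this would contradict $q(z_k)\to0$. ∎

We turn to the rate. Theorem 3.5 of [11] assumes A1 at a zero $z^*$ of $q$. It also makes an assumption A3, namely that

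$$F(z+w)-F(z)=w^T\nabla F(z)+o(F(z))$$

for all $z$ near $z^*$ and all $w$ in a fixed ball about $0$. Letting $z\to z^*$ gives $F(z^*+w)=0$ throughout that ball, whereas $z^*$ is an isolated zero by Lemma 3.1. That theorem is therefore vacuous. The following replacement uses the inexact Newton argument of [7].

**Theorem 3.4.** *Let $z_k\to z^*$, where $z^*$ is a Kuhn-Tucker point satisfying A1 and A2. Suppose that Step 3 is used infinitely often, and that it takes $\alpha_k=1$ whenever (2.3) permits. Then all late steps are Newton steps with $\alpha_k=1$. The convergence is Q-quadratic if and only if $\|\theta_k\|=O(\|q(z_k)\|^2)$. In particular, it is Q-quadratic if $\|r_k\|=O(\|q(z_k)\|^2)$.*

*Proof.* By A1(i) and A2, $Q$ is Lipschitz near $z^*$. For a late Newton step, (3.1) and (3.2) therefore give

$$q(z_k+d_k)=\theta_k+O(\|q(z_k)\|^2). \tag{3.5}$$

We always have $F\le\frac12\|q\|^2$, with equality near $z^*$. So (2.4) yields

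$$F(z_k+d_k)\le(\tfrac14+o(1))F_k\le(1-\beta)F_k .$$

Thus $\alpha_k=1$, and Step 1 selects a Newton step again. The first assertion follows by induction. The others follow from (3.5) and (2.4), because $\|q(z)\|\asymp\|z-z^*\|$ near the nonsingular zero $z^*$. ∎

## 4. Counterexamples

In all examples $m=1$, $h_i=1$, $\epsilon_1=\epsilon_2=10^{-3}$, $\epsilon_3=\beta=0.1$ and $\epsilon_4=10^{-4}$. The first three satisfy the printed hypothesis of [11, Theorem 3.3] and violate its conclusion.

**Example 4.1 (no accumulation point).** Let $f(x)=e^x$ and $g\equiv1$. Exact Newton steps with $\alpha_k=1$ give $z_k=(-k,0,1)$. Condition (2.3) holds because $F_{k+1}=e^{-2}F_k$. The sequence has no accumulation point.

**Example 4.2 (a negative multiplier).** Let $f(x)=-x_1^2+\frac12x_2^2$ and $g(x)=2x_1-8$. At $z=(2,s,-1,0)$ with $|s|\le1$,

$$q=\begin{pmatrix}-2\\s\\4\\2\end{pmatrix},\qquad q_h=\begin{pmatrix}-1\\s\\1\\1\end{pmatrix},\qquad Q=\begin{pmatrix}-2&0&-2&0\\0&1&0&0\\-2&0&0&1\\0&0&-2&-1\end{pmatrix}.$$

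Step 1 selects a gradient step, with $d=-\nabla F=(0,-s,0,0)$ and $\sigma=s^2$ under both rules. The steplength $\frac12$ changes $F$ by $-\frac38s^2$ and so satisfies (2.1). Hence $z_k=(2,2^{-k},-1,0)$ is a run, and $\nabla F$ never vanishes along it.

Its limit satisfies A1, since $\nabla g=(2,0)^T$ and $\nabla^2_{xx}L=\operatorname{diag}(-2,1)$. It is not a Kuhn-Tucker point. Moreover $Q$ annihilates $(1,0,-1,2)^T$, so Lemma 3.2 of [11] also needs the sign condition.

**Example 4.3 (rule (P)).** Let $f(x)=x^2$ and $g\equiv1$. At $z=(x,0,1)$ with $x>\frac12$, Step 1 selects a gradient step, and

$$F=2x-\tfrac12,\qquad\nabla F=(2,0,0),\qquad d=(-\tfrac12,0,0).$$

As long as the new point has $x>\frac12$, rule (P) reads $-3.6\alpha\le-\alpha\le-0.0004\alpha$, which is true for every $\alpha>0$. Taking $\alpha_k=2^{-k}$ gives $z_k=(1+2^{-k},0,1)$. The limit satisfies A1 and $u^*\ge0$, but $q(z^*)=(2,0,0)$.

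**Example 4.4 (a linear rate).** Let $f(x)=\frac12x^2$ and $g\equiv1$. At $z=(x,0,1)$ with $0<x\le1$, the choice $\Delta x=-\frac45x$ has residual $\frac15x$, and Step 3 accepts it with $\alpha=1$. The run $z_k=(5^{-k},0,1)$ converges only linearly, although A1 and A2 hold. So the residual condition in Theorem 3.4 does not follow from the test in Step 3.

## 5. Remarks

The proof of Theorem 3.2 uses A1 and the sign condition only to make $q$ continuously differentiable near $z^*$ with $Q(z^*)$ nonsingular. It therefore applies to any continuous square system with these two properties, provided the Newton directions satisfy $\|\theta_k\|\le\frac12\|q(z_k)\|$.

Outside the ball $B$, the proof needs only that $F$ does not increase. The perturbation of degenerate stationary points suggested in [11] is thus harmless if it does not increase $F$. By (3.1), it is never triggered inside $B$.
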